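# A Short Proof of the Convergence Rates for Quantile Regression with ReLU Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wu, Zhou and Ren (2025) showed that quantile regression with recurrent neural networks (RNNs) and sparse RNNs (SRNNs) attains the minimax rate over hierarchical interaction models, up to logarithmic factors, under exponential β-mixing. They obtained a slower rate under algebraic β-mixing. We give a short proof of these results for the same estimators and architectures. One approximating network serves both the dense and the sparse class, and one exponential moment bound replaces peeling, chaining and Talagrand's inequality. The only results quoted are Warren's bound on sign patterns of polynomials and Berbee's coupling lemma. Every statement about neural networks is proved from the definitions. The argument also gives smaller failure probabilities and does not require the covariates to have a density.

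## 1 Introduction

Quantile regression (QR) estimates a conditional quantile by minimizing the check loss [Koenker and Bassett, 1978]. For independent data, Padilla et al. [2022] obtained nearly minimax rates for QR with sparse feedforward ReLU networks. In least squares regression, such networks are known to exploit compositional structure in the target [Schmidt-Hieber, 2020], as are fully connected ones [Kohler and Langer, 2021]. Jiao et al. [2024] treated least squares with RNNs, Hölder targets and β-mixing data. Yu et al. [2025] brought these directions together. Their main results, Theorems 4 and 5 of that paper, give convergence rates for RNN and SRNN quantile estimators of a compositional target under β-mixing.

The proof of Yu et al. [2025], the only one we know of, passes through seventeen lemmas. It imports separate approximation theorems for dense and sparse networks [Fan et al., 2024, Schmidt-Hieber, 2020], and it converts between feedforward and recurrent networks in both directions [Song et al., 2023, Jiao et al., 2024]. It then combines pseudo-dimension bounds with peeling, Talagrand's inequality [Bousquet, 2003] and a chaining inequality [Chernozhukov et al., 2014].

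Alternatives exist for some of these parts. Shifted and offset processes give fast rates without peeling [Liang et al., 2015, Zhivotovskiy and Hanneke, 2016, Kanade et al., 2022], but leave a Rademacher-type complexity to be bounded. Nagler and Langer [2026] and Nagler [2026] prove sharper approximation theorems than the one needed here, and the latter simplifies several standard constructions. Their networks still need separate modules for interpolation, bit extraction, monomials and smoothing at cell boundaries. Our aim is a proof that stays short when the approximation and complexity bounds are proved along with it.

**Model.** Let $\{(\mathbf x_t,y_t)\}_{t\in\mathbb Z}$ be a strictly stationary sequence in $[0,1]^d\times\mathbb R$, observed for $1\le t\le n$. Fix a window length $N$, assume $n\ge\max\{N,3\}$, and put

$$X_t=(\mathbf x_{t-N+1},\dots,\mathbf x_t),\qquad Z_t=(X_t,y_t),\qquad m=n-N+1 .$$

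Let $Z=(X,Y)$ have the law of $Z_t$, and let $\Pi$ be the law of $X$. For a fixed $\tau\in(0,1)$, the target $f_0$ is given by

$$Y=f_0(X)+\epsilon,\qquad \mathbb P(\epsilon\le0\mid X)=\tau .$$

**Contributions.**

- We prove the dense and sparse approximation bounds by one construction (Theorem 1). It performs exact digit arithmetic with gates $v\,\mathbb 1\{u\ge0\}$ and passes to ReLU units only at the end.
- We derive the oracle inequality from an inequality between two real numbers and a direct count of rounded RNN outputs (Theorem 2).
- We deduce Theorems 4 and 5 of Yu et al. [2025] in full, including both mixing regimes and every admissible balance of width and depth (Theorem 3).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\sigma(v)=\max\{v,0\}$. Floors and ceilings have their usual meaning. The norm $\|\cdot\|_2$ of a function is that of $L_2(\Pi)$. The constant $C$, which may change between occurrences, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the sample size or the network size.

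## 2 Methodologies

The function classes, assumptions and estimator are those of Yu et al. [2025].

### 2.1 RNNs and SRNNs

An RNN of width $W$ and depth $L$ has parameters $P\in\mathbb R^{W\times d}$, $Q\in\mathbb R^{1\times W}$, and $A_j,B_j\in\mathbb R^{W\times W}$, $\mathbf c_j\in\mathbb R^W$ for $j\in[L]$. On input $(\mathbf x^{(1)},\dots,\mathbf x^{(N)})$ it computes

$$\mathbf v_0^{(t)}=P\mathbf x^{(t)},\qquad \mathbf v_j^{(0)}=\mathbf 0,\qquad \mathbf v_j^{(t)}=\sigma\big(A_j\mathbf v_j^{(t-1)}+B_j\mathbf v_{j-1}^{(t)}+\mathbf c_j\big),\tag{2.1}$$

and predicts $Q\mathbf v_L^{(N)}$. The parameter vector $\theta$ has $d_\theta=(2W^2+W)L+W(d+1)$ entries.

The class $\mathcal{RNN}(W,L,K)$ consists of the prediction functions of those networks with $|Q\mathbf v_L^{(t)}|\le K$ for all $t\in[N]$ and all inputs in $\mathbb R^{d\times N}$. Requiring also that $\theta$ have at most $s$ nonzero entries gives $\mathcal{SRNN}(W,L,K,s)$. Thus $\mathcal{RNN}(W,L,K)$ is the case $s=d_\theta$.

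### 2.2 Nonparametric quantile regression

**Assumption 1.** Given $X$, the error $\epsilon$ has a density $p_{\epsilon|X}$. There are positive constants $\underline p,\bar p,l_0$ such that, almost surely, this density is $l_0$-Lipschitz, is bounded by $\bar p$, and satisfies $p_{\epsilon|X}(0)\ge\underline p$.

The check loss $\rho_\tau(v)=(\tau-\mathbb 1\{v<0\})v$ is 1-Lipschitz. For a class $\mathcal F$, the estimator is any measurable choice of

$$\widehat f\in\arg\min_{f\in\mathcal F}\ \frac1m\sum_{t=N}^n\rho_\tau\big(y_t-f(X_t)\big).\tag{2.2}$$

## 3 Statistical Theory

We state an approximation bound and an oracle inequality, and then combine them.

### 3.1 Approximation error bounds

**Definition 1** (Hölder class)**.** The class $\mathcal C_t^\beta(K)$ consists of the functions $h:\mathbb R^t\to\mathbb R$ with

$$\sum_{|\alpha|<\beta}\|\partial^\alpha h\|_\infty+\sum_{|\alpha|=\lceil\beta\rceil-1}\ \sup_{\mathbf x\ne\mathbf y}\frac{|\partial^\alpha h(\mathbf x)-\partial^\alpha h(\mathbf y)|}{\|\mathbf x-\mathbf y\|^{\beta-|\alpha|}}\le K .$$

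**Definition 2** (Hierarchical interaction model)**.** Let $K\ge1$, and let $\mathcal P\subset[1,\infty)\times\mathbb N$ be bounded. Let $\mathcal H^0(\mathcal P,K)$ be the set of coordinate functions on $\mathbb R^{d\times N}$. For $l\ge1$, the class $\mathcal H^l(\mathcal P,K)$ consists of all $h(u_1,\dots,u_t)$ with $(\beta,t)\in\mathcal P$, $h\in\mathcal C_t^\beta(K)$ and $u_1,\dots,u_t\in\mathcal H^{l-1}(\mathcal P,K)$. Its intrinsic smoothness is $\gamma^\star=\inf_{(\beta,t)\in\mathcal P}\beta/t$.

**Assumption 2.** The target $f_0$ lies in $\mathcal H^l(\mathcal P,K)$ for some $l\ge1$.

**Theorem 1.** Under Assumption 2, there is a constant $c$, depending only on $(l,\mathcal P,K)$, with the following property. Let $w\ge2$ and $k\ge1$ be integers, and suppose that

$$W\ge\max\{dN,cw\},\qquad L\ge ck\log(2k),\qquad s\ge cw^2k\log(2k)+cwdN+3L .\tag{3.1}$$

Then, for every probability measure $\Pi$ on $[0,1]^{d\times N}$,

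$$\inf_{f\in\mathcal{SRNN}(W,L,K,s)}\|f-f_0\|_2\le c\,(wk)^{-2\gamma^\star}.$$

In particular, the first two conditions in (3.1) give the same bound for $\mathcal{RNN}(W,L,K)$.

The sparse case needs no separate construction because a dense network of width $O(\sqrt{W_0})$ and bounded depth has only $O(W_0)$ weights.

### 3.2 Error bounds for QR estimators

**Definition 3** (β-mixing)**.** For σ-fields $\mathcal A$ and $\mathcal B$, put

$$\boldsymbol\beta(\mathcal A,\mathcal B)=\mathbb E\ \operatorname*{ess\,sup}_{B\in\mathcal B}|\mathbb P(B\mid\mathcal A)-\mathbb P(B)| .$$

Let $\boldsymbol\beta(a)$ be this quantity for the σ-fields generated by the observations at times $t\le0$ and at times $t\ge a$. Mixing is *exponential* if $\boldsymbol\beta(a)\le\beta_0e^{-\beta_1a^r}$ with $\beta_0,\beta_1,r>0$. It is *algebraic* if $\boldsymbol\beta(a)\le\beta_0a^{-r}$ with $\beta_0>0$ and $r>1$.

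**Theorem 2.** Suppose that Assumption 1 holds and $\|f_0\|_\infty\le K$, where $K\ge1$. Let $\mathcal F=\mathcal{SRNN}(W,L,K,s)$ with $W,L\ge3$ and $s\ge1$. For an integer $q\ge N$, set

$$M=\lceil m/q\rceil,\qquad H=sL\log(WLM),\qquad \delta_a=\inf_{f\in\mathcal F}\|f-f_0\|_2 .$$

There is a constant $C$, depending only on $(d,N,K,\underline p,\bar p,l_0)$, such that for all $u>0$,

$$\mathbb P\Big[\|\widehat f-f_0\|_2^2\ge C\Big(\delta_a^2+\frac{q(H+u)}m\Big)\Big]\le e^{-u}+m\boldsymbol\beta(q-N+1).\tag{3.2}$$

Moreover,

$$\mathbb E\|\widehat f-f_0\|_2^2\le C\Big(\delta_a^2+\frac{qH}m+\boldsymbol\beta(q-N+1)\Big).\tag{3.3}$$

With $q=N\ell$, the bound (3.2) gives both oracle inequalities in Theorem 3 of Yu et al. [2025]. Their failure probability has an extra factor $N\ell$ on the first term and an extra logarithmic factor on the second.

For the main theorem, define

$$(q_n,b_n)=\begin{cases}\big((\log n)^{1/r},\ n^{-1}\big)&\text{under exponential mixing},\\[2pt] \big(n^{1/r}\log n,\ (\log n)^{-r}\big)&\text{under algebraic mixing},\end{cases}\qquad D=\Big(\frac n{q_n(\log n)^\kappa}\Big)^{\frac1{2\gamma^\star+1}} .$$

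**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the data are exponentially or algebraically β-mixing. Fix integers $c_1,\dots,c_5$ above a threshold that depends only on $(l,N,\mathcal P,K)$. Let $W_0,L_0\ge3$, and choose $\mathcal F$ in either of the following ways.

(i) $\mathcal F=\mathcal{RNN}(W,L,K)$, where $\kappa=6$, $(W_0L_0)^2\asymp D$, and

$$W=c_1(d+1)\lceil W_0\log W_0\rceil+1,\qquad L=2c_2\lceil L_0\log L_0\rceil+2N .$$

(ii) $\mathcal F=\mathcal{SRNN}(W,L,K,s)$, where $\kappa=4$, $W_0\asymp D$, $L_0\asymp\log n$, and

$$\begin{gathered}W=c_3(d+1)W_0+1,\qquad L=2c_4L_0+2N,\\ s=c_5L_0W_0+3c_3(d+1)W_0N+6c_3(c_4L_0+N)(d+1)W_0 .\end{gathered}$$

Then there is a constant $C$ such that, for all $u>0$,

$$\mathbb P\left[\|\widehat f-f_0\|_2\ge C\left(\Big(\frac{q_n(\log n)^\kappa}n\Big)^{\frac{\gamma^\star}{2\gamma^\star+1}}+\sqrt{\frac{uq_n}n}\right)\right]\le e^{-u}+Cb_n .\tag{3.4}$$

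In particular, $\|\widehat f-f_0\|_2=\mathcal O_p(D^{-\gamma^\star})$.

Cases (i) and (ii) are Theorems 4 and 5 of Yu et al. [2025], with the same tuning and the same powers of $\log n$ in the error. Their architectures likewise contain unspecified constants depending on $(l,N,\mathcal P,K)$. They assume in addition that $\Pi$ is absolutely continuous, and they bound the probability in (3.4) by a multiple of $q_ne^{-u}+b_n\log n$.

**Remark 1.** Four devices shorten the proof. We record what each removes and where it comes from.

- **Exact arithmetic.** Local Taylor expansion with bit extraction is the established route to the rate in Theorem 1 [Bartlett et al., 1998, Yarotsky, 2018, Lu et al., 2021]. We carry it out with the gated units of Fiat et al. [2019]. One routine, $(z,y)\mapsto\lfloor z\rfloor y$, then locates the cell, decodes the coefficients and multiplies. Identity (A.1) recovers ReLU units at every input, so cell boundaries need no treatment. The closest precedent is Kong et al. [2025], who approximate Hölder functions with Heaviside and linear units and note that two ReLUs with large weights approximate a Heaviside unit.
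- **A delay line.** The first recurrent layer stores the input window. This device is classical; see, for example, Hutter et al. [2021, Lemma 2.1]. It replaces the modified RNNs and the inverse binomial matrix in the earlier proof.
- **A direct count.** We apply the layerwise sign count of Bartlett et al. [1998, 2019] to the rounded outputs of (2.1), summing over supports as Yu et al. [2025] do. Related counts for RNNs appear in Koiran and Sontag [1998]. No feedforward conversion, pseudo-dimension or covering bound is needed.
- **One exponential moment.** Lemma 4 is a variant of the shifted symmetrization cited in Section 1 and of the ghost-sample exponential bounds of Catoni [2007]. Its quadratic penalty sits on the ghost sample alone, so empirical and population variances never have to be compared. We extend it to dependent data by coupling along arithmetic progressions, as in Barrera and Gobet [2021], and by the convexity argument of Hoeffding [1963, Section 5].

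**Remark 2.** Under algebraic mixing, (3.3) gives a faster rate for a differently tuned network. Use either architecture of Theorem 3 with $D=n^{1/(2\gamma^\star+1+2\gamma^\star/r)}$, and take $q=N-1+\lceil D^{2\gamma^\star/r}\rceil$. By (A.6) below, each term in (3.3) is $O(D^{-2\gamma^\star}(\log n)^5)$. Hence

$$\mathbb E\|\widehat f-f_0\|_2^2\lesssim n^{-2\gamma^\star/(2\gamma^\star+1+2\gamma^\star/r)}(\log n)^5 .$$

Since $1/(1+1/r)>1-1/r$, this improves on the exponent $(1-1/r)\,2\gamma^\star/(2\gamma^\star+1)$ given by (3.4).

## 4 Conclusion

The rates of Yu et al. [2025] follow from one explicit network, one sign count and one symmetrization. The construction relies on two features of their setting: the weights are unrestricted, and the error is measured in $L_2(\Pi)$. It does not give uniform approximation with bounded weights, for which we refer to Nagler [2026]. We do not know whether the exponent in Remark 2 is optimal.

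## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

D. Barrera and E. Gobet. Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997, 2021.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8):2159–2173, 1998.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, 1979.

O. Bousquet. Concentration inequalities for sub-additive functions using the entropy method. In *Stochastic Inequalities and Applications*, pages 213–247, 2003.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56, 2007.

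V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *The Annals of Statistics*, 42(4):1564–1597, 2014.

J. Fan, Y. Gu, and W.-X. Zhou. How do noise tails impact on deep ReLU networks? *The Annals of Statistics*, 52(4):1845–1871, 2024.

J. Fiat, E. Malach, and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

C. Hutter, R. Gül, and H. Bölcskei. Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556, 2021.

Y. Jiao, Y. Wang, and B. Yan. Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577, 2024.

V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

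R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics*, 49(4):2231–2249, 2021.

P. Koiran and E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1):63–79, 1998.

I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506, 2021.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

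T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

O. H. M. Padilla, W. Tansey, and Y. Chen. Quantile regression with ReLU networks: Estimators and minimax rates. *Journal of Machine Learning Research*, 23(247):1–42, 2022.

E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

C. H. Song, G. Hwang, J. H. Lee, and M. Kang. Minimal width for universal property of deep RNN. *Journal of Machine Learning Research*, 24(121):1–41, 2023.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*, 2018.

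H. Yu, L. Wu, W.-X. Zhou, and Z. Ren. Nonparametric quantile regression with ReLU-activated recurrent neural networks. In *Advances in Neural Information Processing Systems*, 2025.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.

## Appendix

Appendix A proves the theorems from four lemmas, and Appendix B proves the lemmas. We quote two classical facts.

**Fact 1** (Warren [1968])**.** Let $\pi_1,\dots,\pi_J$ be polynomials of degree at most $\Delta\ge1$ in $s$ real variables. Then the vector $(\mathbb 1\{\pi_i>0\})_{i\le J}$ takes at most $(4eJ\Delta)^s$ values.

For $J\ge s$, Theorem 8.3 of Anthony and Bartlett [1999] gives the smaller bound $2(2eJ\Delta/s)^s$. For $J<s$, the trivial bound $2^J$ suffices.

**Fact 2** (Berbee [1979]; Rio [2017, Lemma 5.1])**.** Let $\mathcal A$ be a σ-field, $Z$ a random vector, and $U$ a uniform variable on $[0,1]$ independent of $(\mathcal A,Z)$. There is a random vector $Z^*$, measurable with respect to $(\mathcal A,Z,U)$, that has the law of $Z$ and is independent of $\mathcal A$. It can be chosen so that $\mathbb P(Z^*\ne Z)=\boldsymbol\beta(\mathcal A,\mathcal B)$, where $\mathcal B$ is generated by $Z$.

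The random suprema below are taken over Borel parameter sets of jointly Borel functions, so they are measurable on the completed probability space.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

A *switch network* is a layered feedforward network with affine output whose hidden units have the form $v\,\mathbb 1\{u\ge0\}$, where $u$ and $v$ are affine functions of the preceding layer. Width and depth refer to the hidden layers.

A switch can copy a number ($u=0$), compute a threshold ($v=1$) or compute a ReLU ($u=v$). Carrying a number through a network therefore costs one unit of width. Depths add under composition, and widths add when networks run in parallel. For integers $u$ and $j$, the product $v\,\mathbb 1\{u=j\}=v\,\mathbb 1\{u\ge j\}-v\,\mathbb 1\{u\ge j+1\}$ costs two switches.

Here and in Appendix B.1, constants depend only on $(l,\mathcal P,K)$.

**Lemma 1.** Let $(\beta,t)\in\mathcal P$ and $h\in\mathcal C_t^\beta(K)$. For all integers $w\ge2$ and $k\ge1$, some switch network of width $O(w)$ and depth $O(k\log(2k))$ approximates $h$ uniformly on $[-K,K]^t$ with error $O((wk)^{-2\beta/t})$.

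*Proof of Theorem 1.* Let $\operatorname{clip}(v)=\sigma(v+K)-\sigma(v-K)-\sigma(K)$, the projection of $v$ onto $[-K,K]$.

**Step 1: Composition.** The target $f_0$ is composed of a bounded number of Hölder functions $h$. Each takes values in $[-K,K]$, and each is Lipschitz because $\beta\ge1$. Replace each $h$ by its clipped approximant $\tilde h$ from Lemma 1. For $\mathbf u,\tilde{\mathbf u}\in[-K,K]^t$,

$$|\tilde h(\tilde{\mathbf u})-h(\mathbf u)|\le|\tilde h(\tilde{\mathbf u})-h(\tilde{\mathbf u})|+|h(\tilde{\mathbf u})-h(\mathbf u)|\lesssim(wk)^{-2\gamma^\star}+\|\tilde{\mathbf u}-\mathbf u\|_\infty .$$

By induction on the level, the resulting switch network $F$ is within $O((wk)^{-2\gamma^\star})$ of $f_0$ on $[0,1]^{d\times N}$. It has width $O(w)$ and depth $O(k\log(2k))$, and $|F|\le K$.

**Step 2: From switches to ReLUs.** For any fixed real $u$ and $v$,

$$\sigma(\lambda^2u+\lambda+v)-\sigma(\lambda^2u+\lambda)=v\,\mathbb 1\{u\ge0\}\qquad\text{for all large }\lambda .\tag{A.1}$$

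Indeed, both arguments are eventually positive if $u\ge0$, and both are eventually negative if $u<0$.

Replace every switch of $F$ by the left side of (A.1). This gives a ReLU network $F_\lambda$ of the same depth and twice the width. At each fixed input, induction over the layers shows that $F_\lambda=F$ for all large $\lambda$. By bounded convergence,

$$\lim_{\lambda\to\infty}\|\operatorname{clip}(F_\lambda)-f_0\|_2=\|F-f_0\|_2\lesssim(wk)^{-2\gamma^\star}.$$

**Step 3: Realization as an SRNN.** Let $P\mathbf x=(\mathbf x,\mathbf 0)$, $B_1=\operatorname{diag}(I_d,0)$ and $\mathbf c_1=\mathbf 0$. Let $A_1$ have ones in the positions $(i+d,i)$ for $i\le d(N-1)$, and zeros elsewhere. Inputs in $[0,1]^{d\times N}$ are nonnegative, so (2.1) gives

$$\mathbf v_1^{(N)}=(\mathbf x^{(N)},\dots,\mathbf x^{(1)},\mathbf 0).$$

Set $A_j=0$ for $j\ge2$. Use these layers to apply the hidden layers of $F_\lambda$ and then the three ReLUs of clip. Copy those three nonnegative numbers up to layer $L$, and take $Q=(1,-1,-1,0,\dots,0)$.

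The prediction equals $\operatorname{clip}(F_\lambda)$ on $[0,1]^{d\times N}$. For every real input and at every time, the output is a value of clip and so lies in $[-K,K]$.

The matrix $P$ and the first two layers have $O(wdN)$ nonzero entries. The remaining layers up to clip have $O(w^2k\log(2k))$, and the copying layers and $Q$ have at most $3L$. The network therefore fits the budget (3.1) when $c$ is large enough. □

### A.2 Proof of Theorem 2

We use three lemmas. The first is the standard curvature bound for the check loss.

**Lemma 2.** Under Assumption 1, there is $c_0=c_0(K,\underline p,l_0)>0$ such that, whenever $|f|,|f_0|\le K$,

$$c_0\|f-f_0\|_2^2\le\mathbb E\big[\rho_\tau(Y-f(X))-\rho_\tau(Y-f_0(X))\big]\le\tfrac12\bar p\,\|f-f_0\|_2^2 .$$

**Lemma 3.** In the setting of Theorem 2, write $\bar f=\lceil Mf\rceil/M$. The functions $\bar f$ with $f\in\mathcal F$ have at most $e^{CH}$ distinct restrictions to any set of at most $2M$ inputs, where $C=C(d,N,K)$.

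**Lemma 4.** Let $\xi_1,\dots,\xi_J$ be independent copies of $Z$. Let $\mathcal G$ be a class of functions with $|g|\le1/10$ that has at most $\Gamma$ distinct restrictions to any set of at most $2J$ points. Then

$$\mathbb E\sup_{g\in\mathcal G}\exp\sum_{i=1}^J\big[\mathbb Eg(Z)-10\,\mathbb Eg(Z)^2-g(\xi_i)\big]\le\Gamma .$$

*Proof of Theorem 2.*

**Step 1: The loss class.** Put $\eta=\delta_a^2+1/M$, and fix $f^\circ\in\mathcal F$ with $\|f^\circ-f_0\|_2^2\le\eta$. For $f\in\mathcal F$, define

$$g_f(Z)=\rho_\tau(Y-\bar f(X))-\rho_\tau(Y-f^\circ(X)).$$

We have $|\bar f-f|\le1/M$ and $|g_f|\le|\bar f-f^\circ|\le3K$. Together with Lemma 2, these bounds give

$$\mathbb Eg_f(Z)\ge c_0\|f-f_0\|_2^2-C\eta,\qquad \mathbb Eg_f(Z)^2\le3\|f-f_0\|_2^2+6\eta .$$

Take $\lambda=\min\{1/(30K),c_0/60\}$. Then $|\lambda g_f|\le1/10$, and

$$\mu(f):=\mathbb Eg_f(Z)-10\lambda\,\mathbb Eg_f(Z)^2\ge\tfrac12c_0\|f-f_0\|_2^2-C\eta .\tag{A.2}$$

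By (2.2), we also have $\sum_{t=N}^ng_{\widehat f}(Z_t)\le m/M\le m\eta$.

**Step 2: Coupling.** Let $U_N,\dots,U_n$ be independent uniform variables, independent of the data. Let $\mathcal A_t$ be generated by the pairs $(Z_i,U_i)$ with $N\le i\le t-q$. Apply Fact 2 to $(\mathcal A_t,Z_t,U_t)$ to obtain $Z_t^*$.

The variables $Z_i^*$ with $i\le t-q$ are $\mathcal A_t$-measurable. Hence, within each residue class of $t$ modulo $q$, the $Z_t^*$ are independent copies of $Z$. Each class has at most $M$ members.

The window $Z_t$ starts at time $t-N+1$. The σ-field $\mathcal A_t$ involves only observations up to time $t-q$ and uniforms independent of the data. Therefore the number $V$ of indices with $Z_t^*\ne Z_t$ satisfies

$$\mathbb P(V>0)\le\mathbb EV\le m\boldsymbol\beta(q-N+1).\tag{A.3}$$

**Step 3: The exponential moment.** Define

$$S=\sup_{f\in\mathcal F}\sum_{t=N}^n\big[\mu(f)-g_f(Z_t^*)\big].$$

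Taking $f=\widehat f$ shows that $m\mu(\widehat f)\le S+m\eta+6KV$. By (A.2),

$$\|\widehat f-f_0\|_2^2\le C\eta+\frac{2(S+6KV)}{c_0m}.\tag{A.4}$$

Let $S_j$ be the same supremum with the sum restricted to the $j$-th residue class, so that $S\le S_1+\dots+S_q$. Apply convexity, and then Lemmas 3 and 4 to the class $\{\lambda g_f:f\in\mathcal F\}$:

$$\mathbb Ee^{\lambda S/q}\le\frac1q\sum_{j=1}^q\mathbb Ee^{\lambda S_j}\le e^{CH}.\tag{A.5}$$

Markov's inequality gives $\mathbb P(S>q(CH+u)/\lambda)\le e^{-u}$, and Jensen's inequality gives $\mathbb ES\le CqH/\lambda$. Insert these bounds and (A.3) into (A.4). Since $1/M\le q/m$ and $H\ge1$, we obtain (3.2) and (3.3). □

### A.3 Proof of Theorem 3

We first show that both architectures satisfy

$$\delta_a\lesssim D^{-\gamma^\star},\qquad H\lesssim D(\log n)^{\kappa-1}.\tag{A.6}$$

The verification works for any $D\lesssim n$, a condition that ensures $\log(WLM)\lesssim\log n$.

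- **Case (i).** Take $w=\lceil W_0\rceil$ and $k=\lceil L_0\rceil$. The first two conditions of (3.1) hold for large $c_1,c_2$, so Theorem 1 gives $\delta_a\lesssim(W_0L_0)^{-2\gamma^\star}\asymp D^{-\gamma^\star}$. Since $s=d_\theta\lesssim W^2L$, we have $H\lesssim W^2L^2\log n\lesssim D(\log n)^5$.
- **Case (ii).** Take $w=\lceil\sqrt{W_0}\rceil$ and $k=1$. For large $c_3,c_4,c_5$, the conditions on $W$ and $L$ hold, and the three summands of $s$ dominate the three summands in (3.1) in order. Hence $\delta_a\lesssim W_0^{-\gamma^\star}\asymp D^{-\gamma^\star}$. Since $s\lesssim D\log n$ and $L\lesssim\log n$, we have $H\lesssim D(\log n)^3$.

Next, choose $q=N-1+\lceil(2\log n/\beta_1)^{1/r}\rceil$ under exponential mixing, and $q=N-1+\lceil q_n\rceil$ under algebraic mixing. In both cases $q\asymp q_n$ and $m\boldsymbol\beta(q-N+1)\le\beta_0b_n$. Since $m\ge n/N$, the bound (A.6) and the definition of $D$ give

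$$\delta_a^2+\frac{q(H+u)}m\lesssim D^{-2\gamma^\star}+\frac{q_nD(\log n)^\kappa}n+\frac{uq_n}n=2D^{-2\gamma^\star}+\frac{uq_n}n .$$

Now (3.4) follows from (3.2). The $\mathcal O_p$ statement holds because $q_n/n\lesssim D^{-2\gamma^\star}$ and $b_n\to0$. □

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Let $p$ be the least integer with $R:=w^p\ge(wk)^{2\beta}$. Then $p=O(\log(2k))$ and $R\ge w^2k^2$. All networks below are switch networks of width $O(w)$.

**Step 1: The map $(z,y)\mapsto\lfloor z\rfloor y$ on $[0,R)\times\mathbb R$ can be computed in depth $p$.**

Start with $a=0$ and run through $i=p-1,\dots,0$. At stage $i$ we have $0\le z<w^{i+1}$, and the leading base-$w$ digit of $z$ is

$$e=\sum_{j=1}^{w-1}\mathbb 1\{z\ge jw^i\}.$$

Both $e$ and $ey$ are sums of $w-1$ switches. So one layer performs the update $(z,y,a)\leftarrow(z-w^ie,\ y,\ a+w^iey)$. The final value of $a$ is the required product. Taking $y=1$ computes the floor function.

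**Step 2: Any table $T:\{0,\dots,w^2k^2-1\}\to\{0,\dots,R-1\}$ can be computed in depth $O(kp)$.**

Write the argument as $i=a+wb+w^2kc$ with integers $0\le a<w$, $0\le b<wk$ and $0\le c<k$. These are affine functions of $i$, $\lfloor i/w\rfloor$ and $\lfloor i/(w^2k)\rfloor$, so Step 1 computes them. Pack $k$ table entries into each of the numbers

$$\zeta_{a,b}=\sum_{j=0}^{k-1}T(a+wb+w^2kj)\,R^{-j-1}\in[0,1).$$

One layer computes the $w$ indicators $\mathbb 1\{a=a'\}$, which we carry along. In the identity

$$\zeta_{a,b}=\sum_{b'=0}^{wk-1}\Big(\sum_{a'=0}^{w-1}\zeta_{a',b'}\mathbb 1\{a=a'\}\Big)\mathbb 1\{b=b'\},$$

each inner sum is affine in those indicators, so each outer term costs two switches. Accumulating $w$ terms per layer produces $\zeta=\zeta_{a,b}$ in $k$ layers.

Finally, for $j=0,\dots,k-1$, compute $e=\lfloor R\zeta\rfloor$ by Step 1, replace $\zeta$ by $R\zeta-e$, and add $e\,\mathbb 1\{c=j\}$ to the output. In round $j$ we have $e=T(a+wb+w^2kj)$, so the output is $T(i)$.

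**Step 3: Taylor expansion.**

An affine change of variables maps $[-K,K]^t$ onto $[0,1/2]^t$ and changes the Hölder bound by a bounded factor. It therefore suffices to approximate $h$ on $[0,1)^t$.

Let $J=\lfloor(wk)^{2/t}\rfloor$, so that $J\ge(wk)^{2/t}/2$ and $J^t\le w^2k^2\le R$. Step 1 computes $\nu_j=\lfloor Jx_j\rfloor$ for $j\in[t]$. The cell number $i=\sum_j\nu_jJ^{j-1}<J^t$ and the offset $\mathbf z=\mathbf x-\nu/J\in[0,1/J)^t$ are affine in $(\mathbf x,\nu)$. By Taylor's theorem,

$$h(\mathbf x)=\sum_{|\alpha|<\beta}\frac{\partial^\alpha h(\nu/J)}{\alpha!}\,\mathbf z^\alpha+O(J^{-\beta}).$$

Each coefficient is determined by $i$ and lies in a fixed interval $[-C,C)$. It is thus within $2C/R$ of $-C+2C\,T_\alpha(i)/R$ for some table $T_\alpha$, which Step 2 computes.

Multiply this approximate coefficient by the factors of $\mathbf z^\alpha$ one at a time, using the map $y\mapsto\lfloor Rz_j\rfloor y/R$ from Step 1, and sum over $\alpha$. The result is exactly the Taylor polynomial with each coefficient and each $z_j$ perturbed by $O(1/R)$. The total error is

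$$O(J^{-\beta}+R^{-1})=O\big((wk)^{-2\beta/t}\big).$$

Steps 1 and 2 were used a bounded number of times, so the width is $O(w)$ and the depth is $O(kp)$. □

### B.2 Proof of Lemma 2

Condition on $X$, and let

$$\varphi(v)=\mathbb E[\rho_\tau(\epsilon-v)-\rho_\tau(\epsilon)\mid X]=\int_0^v\big(\mathbb P(\epsilon\le z\mid X)-\tau\big)\,\mathrm dz .$$

Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''=p_{\epsilon|X}$. So $\varphi$ is convex and $\varphi(v)\le\bar pv^2/2$.

Put $a=\min\{1,\underline p/(4Kl_0)\}$. The Lipschitz condition gives $\varphi''\ge\underline p/2$ on $[-2aK,2aK]$. For $|v|\le2K$, convexity then yields

$$\varphi(v)\ge\varphi(av)/a\ge a\underline p\,v^2/4 .$$

Substitute $v=f(X)-f_0(X)$ and take expectations. □

### B.3 Proof of Lemma 3

We may assume that $s$ is an integer and $s\le d_\theta$. Fix the inputs, and fix a set of $s$ coordinates outside which $\theta$ vanishes. There are at most $d_\theta^s$ such sets.

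Visit the pairs $(j,t)\in[L]\times[N]$ in lexicographic order. At each pair, record which arguments of $\sigma$ in (2.1) are positive. Over all the inputs there are at most $2MW$ such arguments.

Once the earlier records are fixed, every earlier ReLU acts as either zero or the identity. By induction in (2.1), the arguments at $(j,t)$ then agree with fixed polynomials in $\theta$ of degree at most $j+t$. After the last pair, the predictions likewise agree with fixed polynomials of degree at most $L+N+1$.

In one final stage, record which predictions exceed $a/M$, for every integer $a$ with $|a|\le KM+1$. This involves at most $10KM^2$ polynomials. Since $|f|\le K$, it determines $\bar f$ on the inputs.

Applying Fact 1 at each of the $LN+1$ stages bounds the number of restrictions by

$$d_\theta^s\,\big(40eKM^2W(L+N+1)\big)^{s(LN+1)}\le e^{CsL\log(WLM)} .\qquad\square$$

### B.4 Proof of Lemma 4

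Let $\psi(a,b)=b-10b^2-a$. For $|a|,|b|\le1/10$, we have $|\psi(a,b)|\le|a|+2|b|\le1$, and hence $\psi(a,b)^2\le5(a^2+b^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\frac{e^{\psi(a,b)}+e^{\psi(b,a)}}2\le1-5(a^2+b^2)+5(a^2+b^2)=1 .\tag{B.1}$$

Let $\xi_1',\dots,\xi_J'$ be an independent copy of the sample. By Jensen's inequality in this copy, the expectation in the lemma is at most

$$\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^Je^{\psi(g(\xi_i),\,g(\xi_i'))} .$$

This quantity is unchanged if each pair $(\xi_i,\xi_i')$ is swapped according to an independent fair coin. Given the $2J$ points, the supremum is a maximum over at most $\Gamma$ restrictions, which we bound by the sum over them. By (B.1), each product in that sum has mean at most $1$ over the coins. The expectation is therefore at most $\Gamma$. □
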